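# Finding the Informative Variables for a Causal Effect under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable that is not needed to identify a causal effect may still be needed to estimate it efficiently. For a single treatment in a graph without hidden variables, such variables can be read from the graph. We solve the corresponding problem for graphs with hidden confounders, whose models also contain Verma constraints. For every acyclic directed mixed graph and every identifiable causal effect, we give a necessary and sufficient graphical condition for the efficient influence function in the nested Markov model to be free of a given variable. We also give a polynomial-time algorithm that returns the unique smallest set of variables that preserves the efficiency bound.

## 1. Introduction

A causal graph determines whether the effect of an intervention can be computed from observational data. Complete algorithms for this question allow arbitrary hidden confounding (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Identification is only one reason to measure a variable, however. The graph also imposes constraints on the observed distribution, and an estimator that uses them can have a smaller variance. A variable is *informative* if omitting it can destroy identifiability or increase the efficiency bound.

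Guo, Perković and Rotnitzky (2023), building on Rotnitzky and Smucler (2020), characterized the informative variables for a single treatment in a directed acyclic graph (DAG) without hidden variables. In that setting the efficient influence function is an explicit sum of conditional expectations, and the task is to determine which terms cancel.

With hidden variables, the equality constraints are described by the nested Markov model (Richardson et al., 2023; Evans, 2018). They include Verma constraints, and no comparable formula is known. Smucler, Sapienza and Rotnitzky (2022) optimize within the class of adjustment estimators. Bhattacharya, Nabi and Shpitser (2022) obtain efficient influence functions for a class of graphs whose models are DAG models. Tangent spaces have recently been described for ordinary independence constraints (Phung and Shpitser, 2026), for a single Verma constraint (Nabi, Guo and Liu, 2026) and for finite-state nested models (Wei, 2026). To our knowledge, the question of which variables are informative has remained open.

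We answer this question for all graphs and all identifiable effects, with any number of treatments and outcomes. The proof never computes the efficient influence function. We regard it as a vector field on the model and show that, if it omits a variable, its flow must preserve certain perturbations of that variable. This forces graphical conditions, which turn out to be sufficient as well.

As an example, consider the effect of $X$ on $Y$ in Figure 1(a).

```
(a)  W1 → W2 → X → M1 → M2 → Y,    X → M2,    X ↔ Y ↔ N
(b)       W2 → X → M2 → Y,                    X ↔ Y ↔ N
```
*Figure 1: A graph and its latent projection onto the informative variables.*

The pruning criteria of Tikka and Karvanen (2018) show that $X$, $M_2$ and $Y$ suffice for identification, through the front-door formula
$$\sum_{m_2}P(m_2\mid x)\sum_{x'}P(y\mid x',m_2)P(x').$$
Our criterion shows that $W_1$ and $M_1$ can be omitted at no cost, but that $W_2$ and $N$ are informative. Here $W_2$ affects the outcome only through the treatment, and $N$ does not affect it at all. Neither kind of variable is ever informative in a DAG.

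Section 2 gives the graphical definitions, and Section 3 describes the model and its perturbations. The criterion is proved in Section 4 (Theorem 16) and turned into an algorithm in Section 5. Section 6 contains examples and Section 7 discusses the scope of the results.

## 2. Definitions

Let $G$ be an acyclic directed mixed graph with vertex set $V$. Two vertices joined by a bidirected edge are *siblings*. The *family* $\mathrm{Fa}(A)$ of a set $A$ consists of $A$ and its parents, and $\mathrm{De}(z)$ consists of $z$ and its descendants. A *head* of $A$ is an element with no child in $A$, and $H(A)$ is the set of heads. We often use the fact that if $C\subseteq B$, then a head of $B$ that lies in $\mathrm{Fa}(C)$ lies in $C$.

A nonempty set is *connected* if the bidirected edges inside it connect it. The *districts* $\mathcal D(A)$ are the maximal connected subsets of $A$. The word "last" and the notations $A_{\le v}$ and $A_{<v}$ refer to a topological order.

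The DAG $\bar G$ is obtained by replacing each bidirected edge with a latent parent of its two endpoints.

**Definition 1 (latent projection).** Given $R\subseteq V$, call a vertex of $\bar G$ *hidden* if it is outside $R$, and an edge *hidden* if its tail is hidden. The graph $L(G,R)$ on $R$ has an edge $a\to b$ if $\bar G$ has a directed path from $a$ to $b$ with hidden interior. It has an edge $a\leftrightarrow b$ if some hidden vertex has such paths to both $a$ and $b$.

The next two definitions follow Evans (2018).

**Definition 2 (intrinsic set).** The districts of $V$ are *intrinsic*. If $C$ is intrinsic and $h\in H(C)$, then the districts of $C\setminus h$ are intrinsic. A set is *reachable* if all its districts are intrinsic.

**Definition 3 (parametrizing set).** For an intrinsic set $C$, let
$$\mathcal A(C)=\{S: H(C)\subseteq S\subseteq \mathrm{Fa}(C)\}.$$
Let $\mathcal A_R$ be the union of $\mathcal A(C)$ over intrinsic $C\subseteq R$. The members of $\mathcal A_V$ are called *parametrizing*.

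The *closure* $\langle A\rangle$ is obtained from $V$ by repeatedly deleting a vertex outside $A$ that is a head of its current district (Shpitser, Evans and Richardson, 2018). It is reachable, and the heads of its districts lie in $A$. The following properties are essentially known.

**Lemma 4.**

1. If $C$ is intrinsic, $B$ is connected, $B\cap C\ne\emptyset$ and $H(B)\subseteq\mathrm{Fa}(C)$, then $B\subseteq C$.
2. The set $\langle A\rangle$ contains every connected $B$ with $H(B)\subseteq A$. If $A$ is connected, then $\langle A\rangle$ is its smallest intrinsic superset and $H(\langle A\rangle)\subseteq H(A)$.
3. A parametrizing set $S$ belongs to $\mathcal A(C)$ for exactly one $C$, denoted by $K(S)$. The last element of $S$ is a head of $K(S)$. If $B$ is intrinsic, $S\subseteq\mathrm{Fa}(B)$ and $K(S)$ meets $B$, then $K(S)\subseteq B$.

**Proof.** (1) The set $B\cup C$ is connected and its heads lie in $C$. Follow the deletions that produce $C$. The first vertex of $B\cup C$ to be deleted would be one of its heads, so none is deleted and $B\cup C\subseteq C$.

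(2) The first vertex of $B$ to be deleted would be a head of $B$ and hence lie in $A$. If $A$ is connected, every district of $\langle A\rangle$ meets $A$, so there is only one. It is minimal by (1).

(3) Every vertex of $\mathrm{Fa}(C)$ is an ancestor of a head of $C$, so the last element of $S\in\mathcal A(C)$ is a head. The other claims follow from (1). ∎

## 3. Nested Markov Model

Each observed variable has a finite state space with at least two elements. Continuous variables are treated in Corollary 18. We write $\sum_A$ for summation over the values of $A$.

**Definition 5 (nested Markov model).** Assign to each intrinsic $C$ a positive function $q_C$ of $\mathrm{Fa}(C)$, called a kernel. For reachable $R$ put $q_R=\prod_{C\in\mathcal D(R)}q_C$. Require that
$$\sum_h q_C=q_{C\setminus h}\qquad\text{for all }h\in H(C).\tag{1}$$
The model $\mathcal N$ is the set of resulting distributions $P=q_V$. The set $\mathcal N_R$ of functions $q_R$ is defined in the same way from the intrinsic subsets of $R$.

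Summing $q_R$ over its last vertices gives the conditionals $k_v=q_{R_{\le v}}/q_{R_{<v}}$, and $q_C=\prod_{v\in C}k_v$ for $C\in\mathcal D(R)$. By Lemma 4(1), an intrinsic proper subset of an intrinsic set misses one of its heads. Iterating, we see that every $q_C$ with $C\subseteq R$ is a rational function of $q_R$.

We use a symmetric version of the parametrization of Evans and Richardson (2019). Let $\Lambda_S$ be the space of functions of $S$ that sum to zero in each argument, and let $\mu_A$ be the uniform distribution of $A$. By induction and inclusion–exclusion, (1) is equivalent to
$$q_C=\theta_C+\sum_{\emptyset\ne A\subseteq H(C)}(-1)^{|A|+1}\mu_A\,q_{C\setminus A},\qquad \theta_C\in\bigoplus_{S\in\mathcal A(C)}\Lambda_S.\tag{2}$$
Thus $\mathcal N$ is a manifold, parametrized by the open set $\Theta$ on which all kernels are positive.

Let $T$ be the space of scores at $P$. A score $t$ determines a direction in $\Theta$, and hence the *induced scores* $t_R=\partial_t\log q_R$. These form a space $T_R$ that varies continuously with $\theta$. At the uniform distribution, (2) gives
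$$T_R=\bigoplus_{S\in\mathcal A_R}\Lambda_S\qquad(\theta=0).\tag{3}$$

A *latent model* is a positive Bayesian network on $\bar G$ with finite state spaces. Its conditional distributions are called mechanisms. Let $X$ and $Y$ be disjoint sets of treatments and outcomes. Let $Y^*$ consist of $Y$ and its ancestors in the graph with $X$ deleted. We rely on three published results.

* **(F1)** In a latent model, the distribution of $R\subseteq V$ belongs to the nested model of $L(G,R)$. Its kernel for an intrinsic set $C$ is the distribution of $C$ under intervention on $R\setminus C$. For $R=V$, this kernel involves only the mechanisms of $C$ and of its latent parents (Tian and Pearl, 2002; Richardson et al., 2023).
* **(F2)** The effect of $X$ on $Y$ is identifiable if and only if $Y^*$ is reachable. It then equals $\sum_{Y^*\setminus Y}q_{Y^*}$ (Shpitser and Pearl, 2006; Richardson et al., 2023).
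* **(F3)** For sufficiently large latent state spaces, the observed distributions of latent models contain a nonempty open subset of $\mathcal N$ (Evans, 2018; finite state spaces suffice by Rosset, Gisin and Wolfe, 2018).

By (F3), a rational identity that holds for all latent models holds on $\mathcal N$.

We assume that the effect is identifiable. We also discard treatments with no child in $Y^*$, since they do not change it. For a function $f$ of $X\cup Y$, the target is
$$\Psi=\sum_{X\cup Y^*}f\,q_{Y^*}.$$
This covers interventional probabilities, means and contrasts. The *efficient influence function* is the unique $\varphi\in T$ such that $E[\varphi t]=\partial_t\Psi$ for all $t\in T$. Its variance is the efficiency bound.

**Definition 6 (informative variable).** The induced score $\varphi_R$ is *free of* $z$ if it is constant in the value of $z$ for all state spaces, all $f$ and all $P\in\mathcal N$. Otherwise it *depends on* $z$. The variable $z$ is *uninformative* if $\varphi$ is free of $z$, and *informative* otherwise.

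The functions $\varphi_R$ are rational in $\theta$, so a dependence that occurs at one point occurs on a dense subset of $\Theta$. By (F3), restricting the definition to latent models gives the same notion.

Our main device is *padding*, in which the value of each vertex $v$ is extended by a sign $\xi_v=\pm1$. Write $\xi_S=\prod_{v\in S}\xi_v$. A function has *type* $S$ if it is $\xi_S$ times a function of the original values. Flipping signs acts linearly on $\theta$, and it preserves $\Psi$ when $f$ is extended as $2^{-|X|}f$. The fixed points, which we call *symmetric*, are the original distributions with independent fair signs. By uniqueness, $\varphi$ commutes with the flips. This has two consequences.

* **(P1)** At a symmetric point, $\varphi$ and all $\varphi_R$ are those of the original model. The same holds if only some vertices are padded.
* **(P2)** At a symmetric point, the derivative of $\varphi_R$ in a direction of type $S$ has type $S$.

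For an intrinsic set $E$, a head $u$ of $E$ and a set $S\subseteq\mathrm{Fa}(E)$, consider the condition
$$A\in\mathcal A_E\quad\text{whenever}\quad S\cup\{u\}\subseteq A\subseteq\mathrm{Fa}(E).\tag{4}$$

**Lemma 7.**

1. Suppose that (4) holds. Let $\ell$ be a function of $\mathrm{Fa}(E)$ of type $S$ whose sum over the padded variable $u$ is zero. At a symmetric point, $q_E+\varepsilon\ell\in\mathcal N_E$ for small $\varepsilon$, and the corresponding direction has type $S$. Such perturbations with the same $u$ can be added together.
2. Suppose that (4) holds with $S=\emptyset$. Near each of its points, $\mathcal N_E$ consists of all products of an element of $\mathcal N_{E\setminus u}$ and a conditional distribution of $u$ given $\mathrm{Fa}(E)\setminus u$.

**Proof.** Fix $\theta_C$ for all $C\not\ni u$. By (2), $q_E$ is an affine function of the remaining parameters, and $\sum_u q_E$ is constant. The linear part is an injective map
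$$\bigoplus_{A\in\mathcal A_E,\ u\in A}\Lambda_A\longrightarrow\bigoplus_{A\subseteq\mathrm{Fa}(E),\ u\in A}\Lambda_A .$$
In (2) of the lemma the two spaces coincide, so the map is onto. In (1) the map commutes with the flips. Since $\Lambda_A$ contains no nonzero function of type $S$ unless $S\subseteq A$, the two spaces have the same part of type $S$, and the map is onto this part. ∎

The next lemma converts freeness into a graphical statement.

**Lemma 8.** Let $R$ be reachable and let $E\in\mathcal D(R)$, $u$ and $S$ satisfy (4). If $\varphi_E$ depends on $u$ and $\varphi_R$ is free of some $z\in S$, then $S\in\mathcal A_R$.

**Proof.** Choose state spaces, $f$, and configurations $a,b$ of $\mathrm{Fa}(E)$ that differ only at $u$, such that $\varphi_E(a)\ne\varphi_E(b)$ on a dense subset of $\Theta$. Pad the model and put $\ell=\xi_S(1_a-1_b)$.

Let $\mathbf v$ be the vector field with score $\varphi$. By (P1), it is tangent to the set of symmetric points. At those points Lemma 7 gives a smoothly varying direction $\mathbf w$ of type $S$ that satisfies $\partial_{\mathbf w}q_E=\ell$ and leaves the other districts of $R$ unchanged. Extend $\mathbf w$ to a smooth vector field.

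The function $\partial_{\mathbf w}\varphi_R$ is odd in $\xi_z$ by (P2), and it is constant in $z$. Hence it vanishes. At symmetric points the Lie bracket therefore has the induced score
$$[\mathbf v,\mathbf w]\log q_R=\partial_{\mathbf v}(\ell/q_E)-\partial_{\mathbf w}\varphi_R=-\varphi_E\,\ell/q_E .$$
Both this function and $\ell/q_E$ belong to $T_R$. A linear combination gives $\xi_S1_a\in T_R$ whenever $\varphi_E(a)\ne\varphi_E(b)$. By continuity, this also holds at $\theta=0$. The function $\xi_S1_a$ has a nonzero component in $\Lambda_S$, so $S\in\mathcal A_R$ by (3). ∎

## 4. Elimination of Variables

We proceed in three steps.

1. We find the kernels that contribute to $\varphi$.
2. We determine when a part of the causal effect can be computed from a given margin.
3. We determine when a variable cancels among the contributing kernels.

**Definition 9 (core).** A *violation* of $J\subseteq V$ is a pair $(B,S)$ such that $B$ is intrinsic, $B\not\subseteq J$,
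$$H(B)\setminus J\subseteq S\subseteq\mathrm{Fa}(B),\qquad\text{and}\qquad S\notin\mathcal A_B .$$
A set without violations is *closed*. The *core* $I$ is the smallest closed set containing $Y^*$.

A violation $(B,S)$ of $J$ is also a violation of every superset of $J$ that does not contain $B$. Hence intersections of closed sets are closed, and the core exists.

Let $\mathcal E_J$ be the family of intrinsic sets obtained in Definition 2 when only heads outside $J$ are deleted. The kernels of a closed set can be varied independently of the rest of the model.

**Lemma 10.** A closed set $J$ is reachable, and the following hold for each $C\in\mathcal D(J)$.

1. Every $t\in T_C$ belongs to $T$. For $E\in\mathcal E_J$, its induced score $t_E$ equals $t$ if $C\subseteq E$ and $0$ otherwise.
2. We have $Pq'_C/q_C\in\mathcal N$ for all $q'_C\in\mathcal N_C$ near $q_C$.
3. For $t\in T$, the induced score $t_C$ is the orthogonal projection of $t$ onto $T_C$ in $L^2(P)$.

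**Proof.** Taking $S=\emptyset$ shows that an intrinsic set not contained in $J$ has a head outside $J$. Each member of $\mathcal E_J$ contains every district of $J$ that it meets. Hence the districts of $J$ are exactly the members of $\mathcal E_J$ contained in $J$.

Consider a linear system in unknown functions $\tau_E$ of $\mathrm{Fa}(E)$, for $E\in\mathcal E_J$. It requires $\tau_C\in T_C$ for $C\in\mathcal D(J)$, and
$$\sum_h q_E\tau_E=q_{E\setminus h}\sum_{E'\in\mathcal D(E\setminus h)}\tau_{E'}\qquad\text{for }h\in H(E)\setminus J .$$
The induced scores embed $T$ in its solution space. Solving in order of increasing $|E|$ shows that this space has dimension at most
$$\sum_{S\in\mathcal A_J}\dim\Lambda_S+\sum_{E\in\mathcal E_J,\ E\not\subseteq J}\ \ \sum_{H(E)\setminus J\subseteq S\subseteq\mathrm{Fa}(E)}\dim\Lambda_S .$$

A set $S$ counted for $E$ is parametrizing, since $J$ is closed, and $H(E)\setminus J\subseteq K(S)\subseteq E$. In particular $S\notin\mathcal A_J$. Suppose that it is also counted for $E'$. No vertex of $E$ is deleted on the way to $E'$, because the first would lie in $H(E)\setminus J\subseteq K(S)\subseteq E'$. Thus $E\subseteq E'$, and by symmetry $E=E'$. The bound is therefore at most $\dim T$, so every solution comes from a score. The family described in (1) is a solution, which proves (1).

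For (2), join $q_C$ to $q'_C$ by a short curve and lift it to $\mathcal N$ by integrating the scores given by (1). The ratio $P/q_C$ is constant along the lift.

For (3), let $t'\in T_C$ and suppose that $t_C=0$. The line in $\Theta$ with score $t$ leaves $q_C$ fixed. Along it, $t'$ remains a score and so has mean zero. Differentiation gives $E[t't]=0$. For general $t$, apply this to $t-t_C$. ∎

**Theorem 11.** We have $\varphi=\sum_{C\in\mathcal D(I)}\varphi_C$, and each $\varphi_C$ depends on every head of $C$. In particular, every variable outside $\mathrm{Fa}(I)$ is uninformative.

**Proof.** The score $t=\varphi-\sum_C\varphi_C$ has $t_I=0$. Since $\Psi$ is a function of $q_I$, the score $t$ is orthogonal to $\varphi$. It is orthogonal to each $\varphi_C$ by Lemma 10(3). Hence $t=0$.

Call $h$ *removable* from a reachable set $R$ if $h$ is a head of its district $E$ and $\varphi_E$ is free of $h$. In that case (1) gives $\varphi_E=\sum_{E'\in\mathcal D(E\setminus h)}\varphi_{E'}$. Any other head of $E$ occurs in only one term of this sum. We obtain an exchange property:

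> If $h$ is removable from $R$ and $u\ne h$ is a head of its district in $R$, then $u$ is removable from $R$ if and only if it is removable from $R\setminus h$.

By the first claim and Lemma 10(1), the vertices of $V\setminus I$ can be removed one at a time. Continue until nothing is removable, and let $J\subseteq I$ be the result. Then $\varphi=\varphi_J$. It suffices to show that $J$ is closed and contains $Y^*$, since this gives $J=I$.

By the exchange property, a vertex of the removal sequence can be moved to any earlier stage at which it is a head of its district. Hence each $E\in\mathcal E_J$ is a district at some stage of a removal sequence ending in $J$. It follows that $\varphi_E$ is free of the heads of $E$ outside $J$ and depends on those in $J$. If $E\not\subseteq J$, its first removed vertex is a head $z\notin J$.

For such an $E$, suppose that some $S$ with $H(E)\setminus J\subseteq S\subseteq\mathrm{Fa}(E)$ is not in $\mathcal A_E$, and take $S$ maximal. It misses a head $u$, which must lie in $J$, and (4) holds by maximality. Lemma 8 with $R=E$ gives $S\in\mathcal A_E$, a contradiction. Thus no violation of $J$ involves a member of $\mathcal E_J$.

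Now let $B\not\subseteq J$ be any intrinsic set, and let $H(B)\setminus J\subseteq S\subseteq\mathrm{Fa}(B)$. Deleting heads outside $J\cup B$ for as long as possible produces $E\in\mathcal E_J$ with $B\subseteq E$ and
$$\emptyset\ne H(E)\setminus J\subseteq H(B)\setminus J .$$
Therefore $S\in\mathcal A_E$, and $K(S)$ contains $H(E)\setminus J$. So $K(S)$ meets $B$, and $S\in\mathcal A_B$ by Lemma 4(3). Hence $J$ is closed.

Lemma 10(3) and $\varphi=\varphi_J$ now imply that $\partial_t\Psi=0$ whenever $t_J=0$. Suppose that $h\in Y^*\setminus J$. Take a latent model in which $h$ is a biased coin that is copied with noise along a directed path in $Y^*$ to $Y$. Varying the bias changes the causal effect at a nonzero rate, but it leaves $q_J$ fixed by (F1). This is a contradiction, so $Y^*\subseteq J$. ∎

We turn to the second step.

**Definition 12 (visible component).** Let $R\subseteq V$. Join two vertices of $Y^*$ if they are siblings, or if one is a parent of the other and that parent is outside $R$. The resulting components are the *$R$-components*. An $R$-component $\Delta$ is *visible* if

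1. $\Delta\cap Y\subseteq R$,
2. $\mathrm{Fa}(\Delta)\cap X\subseteq R$, and
3. $\Delta\cap R$ is intrinsic in $L(G,R)$.

The next proof adapts the parity construction of Shpitser and Pearl (2006). As in Kivva et al. (2022), the models are positive and differ in a single mechanism.

**Lemma 13.** Let $\Delta$ be an $R$-component.

1. If $\Delta$ is visible, then $\sum_{\Delta\setminus R}q_\Delta$ is a rational function of the distribution of $R$.
2. If $\Delta$ is not visible and $y\in\Delta$, then there is a smooth family of latent models in which only the mechanism of $y$ varies, the distribution of $R$ is constant, and some $\Psi$ has a nonzero derivative.

**Proof.** Let $\bar\Delta$ consist of $\Delta$ and its latent parents. Hidden edges connect $\bar\Delta$. Suppose that the first two conditions of Definition 12 hold. Then $\bar\Delta$ consists exactly of $\Delta\cap R$ and the vertices that reach it by directed paths of hidden edges. Hence $\Delta\cap R$ is connected in $L(G,R)$, and $\sum_{\Delta\setminus R}q_\Delta$ is its distribution under intervention on $R\setminus\Delta$. Claim (1) follows from (F1) and (F3).

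For (2), we first construct a latent model and a function $\beta$ of $\bar\Delta$ and its parents with two properties. The mean of $\beta$ is nonzero under some intervention on $X$, and either $\Delta\cap Y\not\subseteq R$ or $E[\beta\mid R]=0$. Unspecified variables are independent fair signs.

If the first condition fails, take $\beta=1$. If the second fails, let $\beta$ be the value of a treatment in $\mathrm{Fa}(\Delta)\setminus R$.

Suppose that only the third condition fails. Let $Q\supsetneq\Delta\cap R$ be the closure of $\Delta\cap R$ in $L(G,R)$. Let $\bar Q\supseteq\bar\Delta$ consist of $Q$ and the vertices that reach it by directed paths of hidden edges. Hidden edges connect $\bar Q$, and each vertex of $O=\bar Q\setminus\bar\Delta$ has a directed path to $\Delta$ inside $\bar Q$. The set $O$ contains a treatment, for otherwise $\bar Q\cap V$ would lie in $Y^*$ and hence in $\Delta$.

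For each edge inside $\bar Q$, let its tail hold a sign. Let $\chi_A$ be the product of the signs on the edges with exactly one endpoint in $A$. Take the joint distribution proportional to
$$\prod_{v\in O}\Big(1+\tfrac12\chi_{\{v\}}\Big)=\sum_{A\subseteq O}2^{-|A|}\chi_A .$$
This is a latent model, because each $v\in O$ holds a sign that occurs in $\chi_{\{v\}}$. For nonempty $A\subseteq O$, the product $\chi_A$ contains a hidden sign. Hence $E[\chi_O\mid R]=2^{-|O|}$. If $X$ is set uniformly at random, only the terms with $A\subseteq O\setminus X$ remain, and $\chi_O$ has mean zero. Thus $\beta=\chi_O-2^{-|O|}$ has both properties.

We now enlarge this model. Write $\beta=\sum_j\prod_{v\in\bar\Delta}\beta_{j,v}$, where $\beta_{j,v}$ is a function of $v$ and its parents. For each $j$ and each hidden edge $e$ inside $\bar\Delta$, give the tail of $e$ a new sign $\sigma_{j,e}$. Give each $v\in\Delta\cap(R\cup Y)$ a new sign $\eta_v$, and put $\eta_v=1$ for other vertices. Draw the new signs of $v\in\bar\Delta$ with conditional probability proportional to
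$$1+\varepsilon_v\,\eta_v\sum_j\beta_{j,v}\prod_{e\ni v}\sigma_{j,e},$$
where the $\varepsilon_v$ are small and nonzero. Each summand contains a sign held by $v$, so the normalizing factor is constant.

Sum out the $\sigma$'s. Since hidden edges connect $\bar\Delta$, the only surviving terms are the constant and those in which all vertices use the same $j$. Given the old variables, the $\eta$'s therefore have distribution proportional to
$$1+\beta\prod_v\varepsilon_v\eta_v,$$
with or without an intervention on $X$.

Finally, copy each $\eta_v$ with $v\in(\Delta\cap R)\setminus Y$ to $Y$ along a directed path in $Y^*$, using new coordinates and independent noise. The distribution of $R$ does not depend on $\varepsilon_y$, because either one of the $\eta$'s is hidden or $E[\beta\mid R]=0$. Under the chosen intervention, the product of the $\eta$'s and copies held in $Y$ has mean $c\prod_v\varepsilon_v$ with $c\ne0$. Varying $\varepsilon_y$ gives the required family. ∎

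The third step begins with a counterpart of Proposition 17 of Rotnitzky and Smucler (2020).

**Lemma 14.** If $z$ is uninformative, then $z\notin X\cup Y$ and the effect is identifiable in $G'=L(G,V\setminus z)$. Moreover, $\varphi$ at $P$ equals the efficient influence function for $G'$ at the margin $P'$ of $P$.

**Proof.** Since $\varphi$ is free of $z$, the derivative of $\Psi$ vanishes along any family with constant $P'$. By Lemma 13(2), every $(V\setminus z)$-component is visible. Hence $z\notin X\cup Y$. The districts of $Y^*\setminus z$ in $G'$ are these components with $z$ removed, so the effect is identifiable in $G'$. By (F1)–(F3), $P'$ belongs to the nested model $\mathcal N'$ of $G'$ and gives the same value of $\Psi$.

When $z$ has enough states, latent models of $G'$ are limits of margins of latent models of $G$. To see this, let $z$ store nearly exact copies of its parents, including the latent ones, and generate the latent variables shared by its children. A latent variable shared by a sibling and a child of $z$ is included in the common latent parent of that sibling and $z$.

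The set of margins is semialgebraic, so by (F3) it has full dimension in $\mathcal N'$. Thus $P\mapsto P'$ is a submersion on a dense set. On this set the scores of $\mathcal N'$ are the functions $E[t\mid V\setminus z]$ with $t\in T$. They include $\varphi$, which represents the derivative of $\Psi$ on them. The two efficient influence functions therefore agree on a dense set, and everywhere by continuity. For smaller state spaces, pad $z$ repeatedly and use (P1). ∎

Fix a vertex $z$ and a topological order in which $\mathrm{De}(z)$ comes last. Call $C\in\mathcal D(I)$ *relevant* if $z\in\mathrm{Fa}(C)$. For $v\in C$, let $C_v$ be the district of $v$ in $C_{\le v}$. By Lemma 4(3), a parametrizing subset of $\mathrm{Fa}(C_v)$ that contains $v$ belongs to $\mathcal A_{C_v}$. We use this whenever we verify (4) below.

**Lemma 15.** Suppose that $z$ is uninformative and $C$ is relevant. Then every $S\subseteq\mathrm{Fa}(C)$ that meets $\mathrm{De}(z)$ belongs to $\mathcal A_I$.

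**Proof.** *Sets that contain $z$.* Let $S\ni z$ be a maximal counterexample and let $y$ be the last vertex of $C$. Put $u=y$ if $y\notin S$, and otherwise let $u$ be any head of $C$ outside $S$. Every set between $S\cup\{u\}$ and $\mathrm{Fa}(C)$ is parametrizing and contains $y$, so (4) holds. Theorem 11 and Lemma 8 with $R=I$ give $S\in\mathcal A_I$, a contradiction.

*Sets that omit $z$.* Among all counterexamples in all relevant districts, choose $S$ so that its last element $v$ is as late as possible. Then $v\in\mathrm{De}(z)\setminus z$. By the first part, $K_2=K(S\cup\{z\})$ exists and lies in $I$. It contains $v$, and $z$ is one of its heads because $S\notin\mathcal A(K_2)$. Lemma 4(3) shows that $S\notin\mathcal A_V$. Let $E$ be the district of $I$ containing $K_2$.

Let $p$ be the last vertex outside $K_2$ on a directed path from $z$ to $v$. It exists because $z$ is a head of $K_2$, and it is a parent of $K_2$. Put
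$$A_1=\{z,p\},\qquad A_2=(S\cup\{z\})\,\triangle\,\{p\},\qquad \chi_j=\xi_{A_j},$$
where $\triangle$ denotes symmetric difference. Then $A_2\in\mathcal A(K_2)$ and $\chi_1\chi_2=\xi_S$. By the first part, $K_1=K(A_1)$ exists. It contains $p\notin K_2$, so it is disjoint from $K_2$ by Lemma 4(3).

Work in the padded model. For scores $g,g'$, take a two-parameter family in $\mathcal N$ with these scores, and let $\mathrm{II}_P(g,g')$ be its mixed second derivative modulo the tangent space $P\cdot T$. This is the second fundamental form of $\mathcal N$. It is bilinear, continuous in $P$ and independent of the family. We compute $\mathrm{II}(\chi_1,\chi_2)$ at $\theta=0$ in two ways.

For the first computation, consider the kernels
$$q_B=\mu_B\prod_{j:\,K_j\subseteq B}(1+\varepsilon_j\chi_j).$$
They satisfy (1). Indeed, when $K_j\subseteq B$, a head of $B$ belongs to $A_j$ exactly when it belongs to $K_j$, and $K_1\cap K_2=\emptyset$. The mixed derivative of $q_V$ is $\mu_V\xi_S$. By (3), $\mathrm{II}(\chi_1,\chi_2)\ne0$ at $\theta=0$.

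For the second computation, let $y$ be the last vertex of $E$. By Theorem 11, we may choose state spaces, $f$, and configurations $a,b$ of $\mathrm{Fa}(E)$ differing only at $y$ such that $\varphi_E(a)\ne\varphi_E(b)$ on a dense set. Put $g=\chi_1(1_a-1_b)/q_E$. We claim that at every symmetric point,
$$P(1+\varepsilon_1g+\varepsilon_2\chi_2)\in\mathcal N\quad\text{for small }\varepsilon_1,\varepsilon_2.\tag{5}$$
By Lemma 10(2), it suffices to prove the corresponding statement for $q_E$.

* If $y=v$, apply Lemma 7(1) to $gq_E$ and $\chi_2q_E$. Condition (4) holds by the first part, since $z\in A_1\cap A_2$.
* If $y\ne v$, the same lemma allows us to multiply $q_{E_v}$ by $1+\varepsilon_2\chi_2$. By the choice of $v$ and Lemma 7(2), the conditionals $k_w$ of the later vertices of $E$ are unrestricted. Keep them unchanged, except that $k_y$ is multiplied by $1+\varepsilon_1g/(1+\varepsilon_2\chi_2)$. This preserves normalization because $\chi_2$ does not involve $y$.

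This proves (5).

Now let $P_s$ be the integral curve of $\varphi$ starting at a symmetric point $P$, and let $g_s$ be $g$ evaluated at $P_s$. By Lemma 14, the margin of $V\setminus z$ evolves autonomously under this flow. The flow therefore multiplies all distributions with the same initial margin by the same factor.

The distribution $P_s(1+\varepsilon_1g_s+\varepsilon_2\chi_2)$ has the same margin as $P_s$, since both perturbations are odd in $\xi_z$. Flowing it backwards gives
$$P(1+\varepsilon_1g_s+\varepsilon_2\chi_2)\in\mathcal N$$
for small $\varepsilon_1,\varepsilon_2$. Hence $g_s$ lies in the linear space $M_P=\{t\in T:\mathrm{II}_P(t,\chi_2)=0\}$ for all small $s$. So does its derivative $-\varphi_Eg$ at $s=0$.

A linear combination gives $\chi_11_a\in M_P$ on a dense set of symmetric points, and hence at $\theta=0$. At that point we can permute the original values of the variables, so the conclusion holds for every configuration $a$. Summing over $a$ gives $\mathrm{II}(\chi_1,\chi_2)=0$, which contradicts the first computation. ∎

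We can now prove the main result.

**Theorem 16.** A variable $z$ is uninformative if and only if either $z\notin\mathrm{Fa}(I)$, or all of the following hold.

* **(a)** For every relevant district $C$, every subset of $\mathrm{Fa}(C)$ that meets $\mathrm{De}(z)$ belongs to $\mathcal A_I$.
* **(b)** We have $z\notin X\cup Y$, and the effect is identifiable in $L(G,V\setminus z)$.
* **(c)** Let $y$ be the last vertex in the union of the relevant districts, let $C$ be its district in $I$, and put $R=\mathrm{Fa}(C)\setminus z$. Then $y\in Y^*$ and the $R$-component of $y$ is visible.

**Proof.** By Theorem 11 we may assume that $z\in\mathrm{Fa}(I)$. Conditions (a) and (b) are necessary by Lemmas 15 and 14. We assume them and show that $z$ is uninformative exactly when (c) holds.

*Consequences of (a).* Let $B$ be the set of vertices of $\mathrm{De}(z)$ in relevant districts. Since $\{z\}\in\mathcal A_I$, we have $z\in B$. For $v\in B$ with district $C$, put $F_v=\mathrm{Fa}(C)_{\le v}$, so that $z\in F_v$.

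Condition (a) gives $F_v\in\mathcal A_I$, and hence $F_v=\mathrm{Fa}(C_v)$. By (a) and Lemma 7(2), the conditional $k_v$ of $v$ given $F_v\setminus v$ is unrestricted. By Lemma 10(1), the space
$$T^v=\Big\{g\text{ a function of }F_v:\ \sum_v k_vg=0\Big\}$$
consists of scores that change $k_v$ and no other factor of $q_I$.

These scores have mean zero, so $k_v=P(v\mid F_v\setminus v)$ throughout $\mathcal N$. Consequently,
$$t^v:=\partial_t\log k_v=E[t\mid F_v]-E[t\mid F_v\setminus v]$$
is the orthogonal projection of $t\in T$ onto $T^v$, and the spaces $T^v$ are mutually orthogonal. The remaining factors of $q_I$ do not involve $z$. By Theorem 11, $z$ is uninformative if and only if
$$\varphi^+=\sum_{v\in B}\varphi^v$$
is free of $z$. The vertex $y$ is the last element of $B$, and $R=F_y\setminus z$.

*Necessity of (c).* By Theorem 11, $\varphi^y$ is not identically zero. Hence $y\in Y^*$, since otherwise scores in $T^y$ would leave $q_{Y^*}$ unchanged.

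Suppose that $\varphi^+$ is free of $z$. Its only term involving $y$ is $\varphi^y$. Fixing a value of $z$, we can thus write $\varphi^y=\gamma+\delta$, where $\gamma$ is a function of $R$ and $\delta$ is a function of $F_y\setminus y$.

If the $R$-component of $y$ were not visible, let $t$ be the score of the family in Lemma 13(2). By (F1), $t$ changes only the factor $k_y$ of $q_I$. Therefore
$$\partial_t\Psi=E[\varphi^yt^y]=E[\varphi^yt]=E[\gamma t]+E[\delta t].$$
The first term vanishes because the distribution of $R$ is constant. The second vanishes because $F_y\setminus y$ contains no descendant of $y$. This contradicts Lemma 13(2).

*Sufficiency of (c).* Let $\Delta$ be the $R$-component of $y$. We first show that
$$B\cap Y^*\subseteq\Delta.\tag{6}$$
Note that $y\ne z$, since if $z\in Y^*$, then $z$ has a child in $Y^*$ and this child belongs to $B$.

Take any $w\in B\cap Y^*$ with $w\neq z$, and a directed path $z\to m\to\cdots\to w$, where possibly $m=w$. Going backwards along the path, (a) shows that each vertex $v\ne z$ on it satisfies $\{z,v\}\in\mathcal A_I$ and $v\in B$. Let $U$ be the union of the sets $K(\{z,v\})\setminus z$.

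Each district of $K(\{z,v\})\setminus z$ contains a sibling or a child of $z$. In $G'=L(G,V\setminus z)$, that vertex is $m$ or a sibling of $m$. Thus $U$ is connected in $G'$. Its only head in $G'$ is $w$, because parents of $z$ become parents of $m$.

By (b) and Lemma 4(1), $U$ lies in the district of $w$ in $Y^*\setminus z$, computed in $G'$. Hence $m\in Y^*$ and $z\in Y^*$, and $w$ lies in the same $(V\setminus z)$-component as $z$. This applies in particular to $w=y$. Since $R\subseteq V\setminus z$, we obtain (6).

The variables in $\Delta\setminus R$ are neither outcomes nor parents of $Y^*\setminus\Delta$. By Lemma 13(1), $\Psi$ is therefore a smooth function of $q_{Y^*\setminus\Delta}$ and the distribution of $R$. By (6), scores in $T^+=\bigoplus_{v\in B}T^v$ leave $q_{Y^*\setminus\Delta}$ unchanged. So there is a function $\gamma$ of $R$ with $\partial_t\Psi=E[\gamma t]$ for all $t\in T^+$. In other words, $\varphi^+$ is the projection of $\gamma$ onto $T^+$.

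For $v\in B\setminus z$, let $p$ be the last element of $F_v\setminus v$. Since $F_v\setminus v$ contains $z$, it belongs to $\mathcal A_I$. Hence $p\in B$ and $F_v\setminus v\subseteq F_p$. Every function of $F_v$ is therefore an element of $T^v$ plus a function of $F_p$. Iterating from $y$ down to $z$ gives
$$\gamma-\delta\in T^+\quad\text{for some function }\delta\text{ of }F_z\setminus z .$$

It remains to check that $\delta$ is orthogonal to $T^+$. This is clear for $T^z$. Let $g\in T^v$ with $v\ne z$. Let $e$ be the indicator of a value of $z$, and put $\pi=E[e\mid F_z\setminus z]$. Then $eg\in T^v$ and $\delta(e-\pi)/(1-\pi)\in T^z$. Their orthogonality reads $E[eg\delta]=0$, and summing over the values of $z$ gives $E[g\delta]=0$.

Thus $\varphi^+=\gamma-\delta$, which is free of $z$. ∎

All uninformative variables can be omitted together.

**Corollary 17.** Let $V^*$ be the set of informative variables. The effect is identifiable in $L(G,V^*)$, with the same efficient influence function as in $G$. If $W\not\supseteq V^*$, then for some state spaces, some $f$ and almost every $P$, no influence function that involves only $W$ attains the efficiency bound.

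**Proof.** Project out one uninformative variable using Lemma 14. When that variable has enough states, the margins fill an open subset of the new model, so the informative variables are unchanged. The first claim follows by induction. The second holds because $\varphi$ is rational in $\theta$ and is the only influence function that attains the bound. ∎

The criterion extends to continuous variables. Allow any of the variables to take values in $[0,1]$, and replace the corresponding sums by integrals. Require $f$ to be bounded and the kernels to be bounded away from zero and infinity. Equation (2) then parametrizes the model by an open subset of an $L^\infty$ space. Let $\Theta_0$ be the connected component of $0$, and define $T$ as the $L^2$ closure of the scores of differentiable paths in $\Theta_0$. The set $\Theta_0$ contains every latent model with mechanisms bounded away from zero and infinity, as one sees by mixing each mechanism with the uniform one.

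**Corollary 18.** If $z$ satisfies the criterion of Theorem 16, then $\varphi$ does not involve $z$ anywhere in $\Theta_0$. Otherwise it involves $z$ for some $f$ and some $\theta\in\Theta_0$, even when all variables are continuous.

**Proof.** Let $D$ be the derivative of $\theta\mapsto P$. By (2), it is a sum of multiplications by bounded functions, so it is bounded on $L^2$. It is also bounded below, since $\theta$ is recovered from $P$ by integrals, products and quotients. Both bounds depend only on the bounds on the kernels. If $\psi$ is the $L^2$ gradient of $\Psi$ with respect to $\theta$, then
$$\varphi=P^{-1}D\,(D^*P^{-1}D)^{-1}\psi .$$
This is an analytic map from $\Theta_0$ to $L^2$.

Suppose that $\theta$ and $f$ are constant on the cells of a regular grid. All these operators then commute with averaging over cells, so $\varphi$ is the efficient influence function of the corresponding finite model. Dependence in a finite model occurs arbitrarily close to $\theta=0$, which proves the second claim.

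For the first claim, let $\|\theta\|_\infty$ be small, and average $\theta$ and $f$ over finer and finer dyadic grids. The averages converge boundedly and almost everywhere, and their kernels stay uniformly positive. The operators, their adjoints and the inverses in the formula converge strongly. Hence $\varphi$ is an $L^2$ limit of functions that do not involve $z$. Analyticity extends the conclusion to $\Theta_0$. ∎

## 5. Elimination Algorithm

Definition 9 involves exponentially many pairs $(B,S)$. We show that sets $S$ with at most two elements suffice. Small parametrizing sets play a similar role in the equivalence test of Hu and Evans (2020) for ancestral graphs.

**Lemma 19.** If $J$ has a violation, then it has one with $|S|\le2$.

**Proof.** Suppose not, and take a violation $(B,S)$ with $|B|$ minimal. Some head $i$ of $B$ is outside $S$, and necessarily $i\in J$.

Consider pairs $(b,B_0)$ where $b\in B\setminus J$ and $B_0\subseteq B$ is a connected set containing $i$ and $b$ with $H(B_0)\subseteq J\cup\{b\}$. One such pair is obtained by adding a sibling $b$ to the district of $i$ in $B\cap J$. Choose a pair with $|B_0|$ maximal. By Lemma 4(2), $B_0$ is intrinsic. Also $b\in H(B_0)$, since $(B_0,\emptyset)$ is not a violation.

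For $a\in\mathrm{Fa}(B_0)$, the pair $(B_0,\{a,b\})$ is not a violation. Thus $K_a=K(\{a,b\})$ lies in $B_0$ and contains $b$.

Let $w\in B\setminus B_0$ have a sibling in $B_0$. The set $B_1=\langle B_0\cup\{w\}\rangle\subseteq B$ has its heads in $J\cup\{b,w\}$. By the maximality of $B_0$, both $b$ and $w$ are heads of $B_1$. Since $(B_1,\{b,w\})$ is not a violation, $K_w=K(\{b,w\})$ lies in $B_1$ and contains both.

Let $B'$ be the union of $B\setminus B_0$, all the sets $K_w$, and the sets $K_a$ for
$$a\in\{b\}\cup(S\cap B_0)\cup(\mathrm{Fa}(B_0)\setminus B_0).$$
Then $B'$ is connected, contains $b$ and satisfies $S\subseteq\mathrm{Fa}(B')$. It omits $i$, which would otherwise be a head of some $K_a$ or $K_w$.

A head of $B'$ in $B_0$ is either $b$ or an element of $S$. If it is $b$, then it has no child in $B_0$ or in $B\setminus B_0$, so it is a head of $B$. A head $u$ of $B'$ outside $B_0$ has no child in $B_0$, since it would then have a child in $K_u$. So it too is a head of $B$.

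Hence $H(B')\setminus J\subseteq S$. By Lemma 4(2), $(\langle B'\rangle,S)$ is a violation with $\langle B'\rangle\subseteq B\setminus i$, which contradicts minimality. ∎

> **Algorithm 1** The informative variables for the effect of $X$ on $Y$.
>
> **INPUT:** A graph $G$ and disjoint sets $X,Y$ with an identifiable effect.
>
> **OUTPUT:** The informative set $V^*$ and the graph $L(G,V^*)$.
>
> 1. **let** $I=Y^*$.
> 2. **while** some $S$ with $|S|\le2$ and some district $B$ of $\langle I\cup S\rangle$ form a violation of $I$, **let** $I=I\cup B$.
> 3. **let** $V^*=\mathrm{Fa}(I)$.
> 4. **for** $z\in\mathrm{Fa}(I)$: **if** (a) holds for sets of size at most two, and (b) and (c) hold, remove $z$ from $V^*$.
> 5. **return** $V^*$ and $L(G,V^*)$.

**Theorem 20.** Algorithm 1 is correct and runs in time polynomial in $|V|$.

**Proof.** Each set added on line 2 lies in every closed superset of $Y^*$. Suppose that the final $I$ has a violation $(B_0,S)$, with $|S|\le2$ by Lemma 19. By Lemma 4(2), $B_0$ lies in a district $B$ of $\langle I\cup S\rangle$.

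If $H(B)\subseteq I$, then line 2 applies with $S=\emptyset$ to the district of $\langle I\rangle$ containing $B$. Otherwise a head of $B$ lies in $S$ and hence in $B_0$. If $S\in\mathcal A_B$, this head also lies in $K(S)$, and Lemma 4(3) gives $S\in\mathcal A_{B_0}$, which is false. So line 2 applies to $(B,S)$. Both cases contradict termination, so line 2 computes the core.

For line 4, let $S$ be as in (a), with last element $v\in\mathrm{De}(z)$. Suppose that $\{u,v\}\in\mathcal A_I$ for all $u\in S$. The union $B$ of the sets $K(\{u,v\})$ is connected, lies in $I$ and satisfies $H(B)\subseteq S\subseteq\mathrm{Fa}(B)$. Hence $S\in\mathcal A(\langle B\rangle)\subseteq\mathcal A_I$. Correctness now follows from Theorem 16.

Closures and latent projections take polynomial time. By Lemma 4, $S$ is parametrizing exactly when it lies in the family of the district of its last element in $\langle S\rangle$, and that district is then $K(S)$. A connected set is intrinsic exactly when it equals its closure. The algorithm makes polynomially many such tests. ∎

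## 6. Examples

We first return to Figure 1(a), where $Y^*=\{M_1,M_2,Y\}$. The pairs $(\{X,Y\},\{X,M_2\})$ and $(\{Y,N\},\{N,M_2\})$ are violations, and the core is $\{X,M_1,M_2,Y,N\}$. The variable $W_1$ is outside its family. Condition (a) fails for $W_2$, $N$ and $M_2$, because $\{W_2\}$, $\{N,X\}$ and $\{M_2,W_2\}$ are not in $\mathcal A_I$. For $M_1$, the relevant districts are $\{M_1\}$ and $\{M_2\}$, and (a) and (b) hold. In (c) we have $R=\{X,M_2\}$, and the component $\{M_1,M_2\}$ is visible. The algorithm returns Figure 1(b).

A Verma constraint alone can make a variable informative. Consider
$$X\to Z\to M\to Y,\qquad X\to M,\qquad Z\leftrightarrow Y .$$
This graph implies no conditional independence, and the effect equals $P(y\mid x)$. The core is $\{Z,M,Y\}$. Conditions (b) and (c) hold for $Z$, and every set containing $Z$ is parametrizing. However, $\{X,Y\}$ meets $\mathrm{De}(Z)$ and is not parametrizing, so $Z$ is informative. If the edge $X\to Y$ is added, the constraint disappears, and both $Z$ and $M$ become uninformative.

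Condition (c) does not follow from the other two. Consider
$$W\to X\to Z\to Y,\qquad X\to Y,\qquad W\leftrightarrow Z .$$
The core is $\{W,Z,Y\}$, and (a) and (b) hold for $Z$. Here $R=\{X,Y\}$ and the component of $Y$ is $\{Z,Y\}$. The graph $L(G,R)$ contains both $X\to Y$ and $X\leftrightarrow Y$, so $\{Y\}$ is not intrinsic in it. Hence $Z$ is informative, although adjustment for $W$ identifies the effect without it.

## 7. Discussion

We have characterized the informative variables for every identifiable causal effect in a graph with hidden confounders. They can be found in polynomial time before any data are collected, and the analysis can then be carried out in the latent projection with the same efficiency bound. Graphs without bidirected edges, including those with several treatments, are a special case.

As in Guo, Perković and Rotnitzky (2023), informativeness is a property of the graph. Omitting an informative variable causes a loss for some state spaces and almost all distributions on them. We do not quantify this loss, and we do not claim that it occurs for every fixed choice of state spaces. Our bounds are those of the nested Markov model, which agree with those of the hidden variable model at its relative interior points. Boundary points, where inequality constraints are active, and continuous models without bounds on the kernels are not covered.
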